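# Dimension-uniform complexity of the symmetric fast Fourier transform for all crystallographic groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider data invariant under an $n$-dimensional crystallographic group, sampled on an admissible grid with $D$ points and $m$ orbits. We study the exact discrete Fourier transform of such data by linear circuits with bounded, precomputed coefficients. In this model $\Omega(m\log D)$ operations are necessary. We prove three upper bounds, each valid for every crystallographic group. If the grid resolution exceeds its largest prime factor by a fixed polynomial factor in $n$, then $O(m\log D)$ operations suffice, with an absolute constant. If the resolution merely exceeds a fixed polynomial in $n$, then $n^{O(1)}m\log D$ operations suffice, prime resolutions included. With no condition on the admissible grid, $n^{O(\sqrt n)}m\log D$ operations suffice. The last two bounds use the classification of finite simple groups.

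## 1. Introduction

A function with crystallographic symmetry is determined by one value on each orbit of the sampling grid, and its discrete Fourier transform (DFT) has equally many independent coefficients. The purpose of a symmetric fast Fourier transform (SFFT) is to make the cost depend on this number of orbits. In dimension $n$ a point group can have $2^nn!$ elements, so the possible saving grows faster than exponentially with the dimension.

The subject goes back to Ten Eyck [21]; Bricogne [6] gives a systematic account. Kudlicki, Rowicka and Otwinowski [13] obtained non-redundant algorithms for all 230 space groups on suitably factorable grids. Coprime factorizations were treated in [1], and prime grids for particular symmetries in [4, 6]. In higher dimension, van der Hoeven, Lebreton and Schost [10] gain asymptotically the order of a fixed group of coordinate permutations, on power-of-two grids. Seifert [20] treats weight lattices, with fast algorithms for $A_2$ and $C_2$. Hou, Jiang and Tang [11] recently gave a recursive SFFT for arbitrary $n$-dimensional crystallographic groups.

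These works leave open how much can be saved for an arbitrary group on an arbitrary grid. The speedups in [11] are limits for a fixed reduction on growing grids, and the linear reduction still writes all $D$ coefficients. If the point group acts irreducibly on a prime grid, there is no proper compatible factorization at all. Even on a power-of-two grid, one radix-two butterfly has $2^n$ points and may retain the whole symmetry group.

We give bounds that hold for all groups, with explicit dependence on the dimension. Let $\Gamma$ be a crystallographic group of $\mathbb R^n$, with translation lattice $L$ and point group $G=\Gamma/L$. An *admissible grid* is a $G$-stable set $(x_0+\Lambda)/L$, where $\Lambda\supseteq L$ is a lattice. Its *resolution* $N$ is the largest integer with $L\subseteq N\Lambda$. An $N_1\times\dots\times N_n$ grid in a primitive cell has resolution $\gcd(N_1,\dots,N_n)$. The grids of [11] have this form once centring translations are factored out, which changes neither the number of orbits nor, up to a common factor, the nonzero Fourier coefficients.

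Let the grid have $D$ points and $m$ orbits. Exactly $m$ orbits of frequencies can carry a nonzero coefficient of an invariant function. The SFFT evaluates the $m\times m$ matrix $\Phi$ that maps one sample per orbit to one DFT coefficient per such frequency orbit. We weight each coordinate by the square root of its orbit length, so that $D^{-1/2}\Phi$ is unitary.

An *operation* is a gate $(u,v)\mapsto\alpha u+\beta v$ with complex constants $|\alpha|,|\beta|\le2$. As in [11], data that depend only on the group and the grid are precomputed; here these are the wiring and the constants. Inserting or removing the weights takes $O(m\log D)$ operations.

**Theorem 1.1.** *Let $n\ge2$ and $R=8(n^2+1)^4$. Take any $n$-dimensional crystallographic group and any admissible grid with $D\ge2$ points, $m$ orbits and resolution $N$. If $N>1$, let $p$ be its largest prime factor. Then $\Phi$ and $\Phi^{-1}$ can be evaluated exactly in*

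1. *$O(m\log D)$ operations, if $N\ge Rp$;*
2. *$n^{O(1)}\,m\log D$ operations, if $N\ge R^2$ or $p\ge R$;*
3. *$n^{O(\sqrt n)}\,m\log D$ operations, in all cases.*

*All implied constants are absolute. In cases 1 and 2 we have $m\le2D/|G|$.*

Since $|\det\Phi|=D^{m/2}$, Morgenstern's determinant bound [17] shows that $\Phi$ needs at least $\frac14m\log_2D$ operations. The recent DFT algorithm below $D\log D$ [19] uses unrestricted coefficients and lies outside this model. For bounded $n$ the order $|G|$ is bounded, so the content of Theorem 1.1 is its uniformity in $n$.

The contributions are the following.

- **An optimal bound on fine factorable grids.** Part 1 gains the whole factor $|G|$ up to an absolute constant, special positions included.
- **A quasi-linear bound on all fine grids.** Part 2 gives cost $m(\log D)^{O(1)}$ with no hypothesis on the factorization of $N$.
- **A subexponential overhead on every grid.** Part 3 includes nonsymmorphic groups and grids with two points per axis. For $N\ge2$ the overhead is $D^{o(1)}$ as $n\to\infty$.
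- **A reduction that needs no invariant subgrid.** Proposition 4.2 transforms along several directions permuted by the group, while singling out only one of them.

Section 2 contains the group theory, Section 3 the computational setup, and Section 4 the reductions. Section 5 proves Theorem 1.1. Section 6 treats coordinate permutations as an example, and Section 7 lists what remains open.

## Notations and conventions

| Symbol | Description |
|---|---|
| $V$ | Rational vector space of dimension at most $n$, where $n\ge2$ |
| $\operatorname{rk}(g)$ | Rank of $g-1$ on $V$ |
| $Z^K$, $[Z,K]$ | Fixed submodule of $Z$, and $\sum_{g\in K}(g-1)Z$ |
| $\widehat Z$ | Character group of a finite abelian group $Z$ |
| $\mathrm{Sym}(I)$, $\mathrm{Alt}(I)$ | Symmetric and alternating groups on $I$ |
| $\mathsf S^k$, $\wedge^k$ | Symmetric and exterior powers |
| $\log x$ | $\log_2\max(x,2)$ |

## 2. Structure of finite point groups

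We use standard properties of the generalized Fitting subgroup [2, §31] and the following results.

- **(M)** (Minkowski; see [9].) A finite subgroup of $\mathrm{GL}_d(\mathbb Q)$ has order at most $(2d)^{2d}$, and the primes dividing its order are at most $d+1$.
- **(P)** (Maróti [16].) A primitive permutation group of degree $\kappa$ that does not contain the alternating group has order less than $50\kappa^{\sqrt\kappa}$.
- **(H)** (P. Hall; [2, 23.9].) Suppose that all characteristic abelian subgroups of a $q$-group are cyclic. Then it is a central product of two groups. The first is trivial or extraspecial. The second is cyclic or, for $q=2$, dihedral, semidihedral or generalized quaternion of order at least 16.
- **(S)** (The classification, with [3], [14] and [12, Ch. 5].) Let $S$ be a nonabelian finite simple group and $d$ the least degree of a nontrivial complex projective representation. Then $S$ is 2-generated, and $|\mathrm{Out}\,S|$ and $\log|S|$ are $d^{O(1)}$. Call $S$ *large* if it is alternating of degree $\kappa\ge12$, or classical of Lie rank $r\ge10$ over $\mathbb F_q$. If $S$ is large, it has no exceptional Schur multiplier, and $\kappa$, respectively $q^r$, is $d^{O(1)}$. Otherwise $|S|=d^{O(1)}$.

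### 2.1. Fixed points on fine grids

The first lemma adapts the polynomial bound for sets with few distances [7].

**Lemma 2.1.** *A finite group $G\le\mathrm{GL}(V)$ has at most $(n^2+1)^{4r}$ elements with $\operatorname{rk}(g)\le r$.*

*Proof.* Let $g\ne h$ be two such elements. Then $g^{-1}h$ has between 1 and $2r$ eigenvalues different from 1, and its trace is an integer. Hence $\dim V-\operatorname{tr}(g^{-1}h)\in\{1,\dots,4r\}$. The polynomial
$$f_g(x)=\prod_{j=1}^{4r}\bigl(\dim V-\operatorname{tr}(g^{-1}x)-j\bigr)$$
therefore vanishes at $h$ but not at $g$. So the $f_g$ are linearly independent polynomials of degree at most $4r$ in at most $n^2$ variables. ∎

**Lemma 2.2.** *Let $G\le\mathrm{GL}(V)$ be finite.*

1. *Let $\Lambda_0$ be a $G$-stable lattice spanning $V$, let $a\ge1$ be an integer, and let $Z$ be a finite $G$-module with quotient $\Lambda_0/a\Lambda_0$. In any affine action on $Z$ with this linear part, $g$ fixes at most a fraction $(2/a)^{\operatorname{rk}(g)}$ of the points.*
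2. *If $G$ acts on a finite set $\Omega$ and each $g$ fixes at most a fraction $(4/R)^{\operatorname{rk}(g)}$ of it, then there are at most $2|\Omega|/|G|$ orbits.*

*Proof.* The fixed set of $g$ is empty or a coset of $\ker(g-1)$, so its density is at most $1/|(g-1)Z|$. The lattice $\Lambda_1=\Lambda_0\cap(g-1)V$ is a direct summand of $\Lambda_0$ of rank $r=\operatorname{rk}(g)$. The index of $(g-1)\Lambda_1$ in $\Lambda_1$ is a product of $r$ numbers $|\zeta-1|\le2$. Its image in $\Lambda_0/a\Lambda_0$ thus has at least $(a/2)^r$ elements, which proves part 1.

By Burnside's lemma and Lemma 2.1, the number of orbits in part 2 is at most $(|\Omega|/|G|)\sum_{r\ge0}2^{-r}$. ∎

### 2.2. Modules of degree one

Fix a finite group $H$ and $I=\{1,\dots,\kappa\}$. For $\Delta\subseteq I$, let
$$E(\Delta)=\Bigl\{(h_i)\sigma\in H\wr\mathrm{Alt}(\Delta):\ \prod_i h_i\in[H,H]\Bigr\}\le H\wr\mathrm{Sym}(I).$$

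Suppose $|\Delta|\ge3$. Then $E(\Delta)$ is generated by $\mathrm{Alt}(\Delta)$ and the elements with entries $h,h^{-1}$ in two positions, since commutators of the latter give $[H,H]$ in one position. Consequently, for fixed $u\ne v$ in $\Delta$, the subgroups $E(\{u,v,i\})$ generate $E(\Delta)$.

If $|\Delta|\ge5$, each two-position element is the commutator of another one with a 3-cycle. In that case $E(\Delta)$ is perfect and is the commutator subgroup of $H\wr\mathrm{Sym}(\Delta)$.

**Definition 2.3.** An $E(I)$-module $Z$ has *degree one* if $(g-1)(h-1)Z=0$ whenever $g\in E(\Delta)$, $h\in E(\Delta')$ and $\Delta\cap\Delta'=\emptyset$.

This property passes to submodules and quotients. The next lemma is analogous to the shift theorem for FI-modules [18].

**Lemma 2.4.** *Let $Z$ have degree one, let $\kappa\ge10$, and put $I'=\{5,\dots,\kappa\}$. There are $E(I')$-submodules $Z_1\le Z_2\le Z$ such that:*

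1. *$E(I')$ acts trivially on $Z_1$ and on $Z/Z_2$;*
2. *$Z_2\le[Z,E(I)]$ and $Z_2\cap Z^{E(I)}\le Z_1$;*
3. *$Z_2/Z_1=\bigoplus_{i\in I'}W_i$, where $E(I')$ permutes the $W_i$ as it permutes the indices, and $E(I'\setminus\{i\})$ acts trivially on $W_i$.*

*Proof.* Put
$$Z^{(i)}=[Z,E(\{1,2,i\})],\qquad Z_2=\sum_{i\in I'}Z^{(i)},\qquad Z_1=Z_2\cap Z^{E(I\setminus\{1,2\})},$$
and let $W_i$ be the image of $Z^{(i)}$ in $Z_2/Z_1$. The groups $E(\{1,2,i\})$ generate $E(I'\cup\{1,2\})$, so $E(I')$ is trivial on $Z/Z_2$. Everything else is immediate except the directness of the sum.

Suppose that $\sum z_j\in Z_1$ with $z_j\in Z^{(j)}$, and fix $i$. The group $E(\{3,4,i\})$ fixes the sum and every $z_j$ with $j\ne i$, so it fixes $z_i$. Each $E(\{3,4,j\})$ with $j\in I'\setminus\{i\}$ also fixes $z_i$. These groups generate $E(I\setminus\{1,2\})$, so $z_i\in Z_1$. ∎

### 2.3. Primitive groups

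A finite group $P\le\mathrm{GL}(V)$ is *primitive* if it permutes no direct decomposition of $V$ into two or more nonzero subspaces. We analyse such groups through the generalized Fitting subgroup, as in Weisfeiler's work [22].

**Theorem 2.5.** *There is an absolute constant $c$ such that every finite primitive $P\le\mathrm{GL}(V)$ has a subgroup $K$ of index at most $n^c$ satisfying one of the following.*

- *(a) $K$ permutes a basis of $V$.*
- *(b) $V=V_1\oplus V_2$ as a $K$-module, and the kernel of $K$ on each summand has order at most $n^c$.*

*Proof.*

**Step 1: a splitting criterion.** Let $A\le P$. Suppose that on each nontrivial irreducible rational $A$-constituent of $V$, the image of $A$ contains a noncyclic abelian subgroup. Finite abelian subgroups of division rings are cyclic. Hence every simple factor of $\mathbb QA$ acting on $[V,A]$ is a matrix algebra of size at least two over a division ring.

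Let $e$ be the sum of the matrix units $e_{11}$ of these factors. Both $eV$ and $(1-e)V$ generate $A$-modules containing $[V,A]$. If $K$ centralizes $A$, it preserves $V=eV\oplus(1-e)V$, and its kernel on either summand acts trivially on $[V,A]$. So (b) follows if such a $K$ has index $n^{O(1)}$ and its kernel on $[V,A]$ has order $n^{O(1)}$.

**Step 2: the Fitting subgroup $F$.** By primitivity and Clifford's theorem, each normal subgroup of $P$ is *homogeneous*: $V$ restricts to a multiple of one faithful irreducible rational module. An abelian normal subgroup is therefore cyclic. Its order $u$ satisfies $\varphi(u)\le n$, so $u\le2n^2$.

Apply (H) to each $O_q(P)$. Let the extraspecial factor have order $q^{1+2a_q}$, with $a_q=0$ if it is absent. The group $F$ has a faithful irreducible complex representation of degree at most $n$, so $\prod q^{a_q}\le n$. The cyclic second factors lie in the cyclic group $Z(F)$. A noncyclic second factor contains the cyclic normal subgroup $[O_2(P),O_2(P)]$ with index four. Thus $|F|=n^{O(1)}$.

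If some $a_q\ge2$, take an extraspecial subgroup $A$ of order $q^5$ in the first factor. Its centre is normal in $P$ and fixes no nonzero vector. So $A$ is faithful on each constituent and $[V,A]=V$. Also $A$ contains a noncyclic abelian subgroup and has four generators. Step 1 applies to $K=C_P(A)$, whose index is at most $|F|^4$.

We may therefore assume that all $a_q\le1$. Then $F$ has four generators and $|\mathrm{Aut}\,F|=n^{O(1)}$.

**Step 3: the components.** Let $M_1,\dots,M_t$ be the components of $P$, with simple quotients $S_i$ and minimal degrees $d_i$ as in (S). Their product $M$ is normal, and any subproduct is a central factor of $M$. Hence all these subproducts are homogeneous. Every complex constituent of $V|_M$ is a tensor product of nontrivial irreducible representations of the $M_i$. So $\prod d_i\le n$ and $t\le\log n$.

Suppose that $|S_i|,|S_j|\le n$ for some $i\ne j$, and take $A=M_iM_j$. It has four generators, each with at most $tn|F|$ conjugates in $P$. A Sylow 2-subgroup of $S_i\times S_j$ needs at least four generators. A Sylow 2-subgroup of $A$ is thus neither cyclic nor generalized quaternion, and contains a four-group. Again Step 1 applies to $C_P(A)$, with $[V,A]=V$.

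Otherwise, if $t\ge1$, we have $t!\le(\log n)^{t-1}\le\prod\log|S_i|=n^{O(1)}$. Since $C_P(FM)\le F$,
$$[P:M]\le|F|\,|\mathrm{Aut}\,F|\;t!\prod_i|\mathrm{Out}\,S_i|=n^{O(1)}.$$
By (S), the product $M^+$ of the components with large simple quotient also has index $n^{O(1)}$.

**Step 4: the large components.** In each such $M_i$ choose commuting quasisimple subgroups $A,B$ as follows.

- In the alternating case, take the preimages of $\mathrm{Alt}(6)$ and $\mathrm{Alt}(\kappa-6)$ on complementary sets.
- In the classical case, number the nodes of the relative Dynkin diagram from the end of its type $A$ chain. Generate $A$ by the positive and negative root groups of nodes $1,2$, and $B$ by those of nodes $4,\dots,r$.

In both cases $[M_i:B]$ and $|Z(B)|$ are $d_i^{O(1)}$, and every nontrivial quotient of $A$ contains a noncyclic abelian subgroup.

Let $K$ be the product of $B$ and the other large components. It centralizes $A$ and has index $n^{O(1)}$. By the tensor decomposition, its kernel on $[V,A]$ contains none of the other components. If this kernel does not contain $B$ either, it lies in $Z(K)\le Z(B)F$, and Step 1 gives (b). We may thus assume that in every large component
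$$(g-1)(h-1)V=0\qquad(g\in B,\ h\in A).\tag{2.1}$$

This is impossible for a classical component. Nodes $1,\dots,5$ generate a central quotient of $\mathrm{SL}_6(q')$, with $q'\in\{q,q^2\}$. Its root groups $X_{uv}$ with $u\in\{1,4\}$ and $v\in\{2,5\}$ generate the additive group of $2\times2$ matrices, and $X_{12}\le A$, $X_{45}\le B$. Some nontrivial character of this group, given by a nonzero $2\times2$ matrix, occurs in $V\otimes\mathbb C$. Conjugation by $\mathrm{SL}_2\times\mathrm{SL}_2$ makes both diagonal entries nonzero. The resulting character is nontrivial on both $X_{12}$ and $X_{45}$, contrary to (2.1).

It is also impossible for a double cover of an alternating group, because the central involution lies in $A\cap B$.

Hence $M^+=\prod\mathrm{Alt}(\kappa_i)$. By conjugation, (2.1) holds for any two disjoint 3-cycles in one factor. So $V$ has degree one for that factor, with $H=1$. By Lemma 2.4 and complete reducibility, each complex constituent for that factor restricts to a permutation module of $\mathrm{Alt}(\kappa_i-4)$. Tensor products and sums of permutation modules are permutation modules, and rational modules are determined by their characters. Thus (a) holds for $K=\prod\mathrm{Alt}(\kappa_i-4)$, which has index at most $\prod\kappa_i^4=n^{O(1)}$ in $M^+$. If there is no large component, this means $K=1$. ∎

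### 2.4. A chain of subspaces for an arbitrary point group

Luks [15] handles small primitive quotients by passing to subgroups of small index. We do the same, and then determine the structure of the large alternating quotients that remain.

**Theorem 2.6.** *Let $G\le\mathrm{GL}(V)$ be finite. There are subspaces $0=U_0<\dots<U_r=V$ and subgroups $K_j\le G$ of index $n^{O(\sqrt n)}$ such that $K_j$ preserves $U_{j-1}$ and $U_j$, and each $j$ has one of two types.*

- *Type I: $K_j$ acts trivially on $U_j/U_{j-1}$.*
- *Type II: $K_j=E(I)\times J$, with $10\le|I|\le n$ and $|H|=n^{O(\sqrt n)}$. The group $E(I)$ acts trivially on $U_{j-1}$ and $V/U_j$. The module $U_j/U_{j-1}$ has degree one, and $J$ acts trivially on it.*

*Proof.* Put $s=\lceil\sqrt n\rceil$ and $b=n^{2c}(2s)^{2s}$. We maintain a subgroup $K$ and a direct decomposition of $V$ permuted by $K$. Call the summands *sites*. The *local group* of a site is the group induced on it by its stabilizer. Initially $K=G$ and the only site is $V$.

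**Step 1: making the local groups small.** If a local group is not primitive, decompose its site and transport the decomposition along the $K$-orbit.

If a local group is primitive of order greater than $b$, its site has dimension greater than $s$, by (M). Pass to the stabilizer of the site, and then to the preimage of the subgroup given by Theorem 2.5. The index is at most $n^{c+1}$. Split the site into lines in case (a), and into $V_1,V_2$ in case (b). In case (b) both induced groups have order greater than $(2s)^{2s}$, so both summands have dimension greater than $s$.

The sites of dimension greater than $s$ that ever occur form a tree with at most $n/s$ leaves. We pass to a subgroup only at a leaf or at a node with two children, hence at most $2n/s$ times. At the end all local groups have order at most $b$.

**Step 2: making the orbits primitive.** Suppose that some orbit of sites has a proper block, possibly a single site, of total dimension greater than $s$. Pass to the stabilizer of that block, of index at most $n$, and repeat.

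To count these moves, keep a partition of the sites into $K$-stable classes, starting with one class, and separate the block from its class at each move. The class contains another translate of the block, so both new classes have dimension greater than $s$. Hence there are at most $n/s$ moves.

Now, in each orbit with more than one site, merge the sites along a system of maximal proper blocks. The merged sites have dimension at most $s$, so all local groups still have order at most $b$. The group $K$ is now primitive on every orbit of sites.

**Step 3: long and short orbits.** Let $\kappa_0\ge10$ be least with $(\kappa_0-1)!/2>\max(b,50n^{\sqrt n})$. Then $s<\kappa_0=O(\sqrt n)$. Call an orbit *long* if it has at least $\kappa_0$ sites and the induced group contains the alternating group. Call the other orbits *short*. By (P), the group induced on a short orbit has order less than $\kappa_0!/2$.

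Pass to the subgroup acting evenly on every long orbit. Its index is at most $2^s$, and it still induces the alternating group on each of them. Long orbits with the same kernel are isomorphic $K$-sets, and we merge their corresponding sites. These sites have dimension at most $n/\kappa_0\le s$, so the bound $b$ persists. Now $[G:K]=n^{O(\sqrt n)}$, and different long orbits have different kernels.

Build the chain $(U_j)$ one orbit at a time. Add the sites of a short orbit singly. For each, take the subgroup fixing all sites of that orbit and acting trivially on the current one. Its index in $K$ is at most $\kappa_0!\,b$, and the step has type I. Add the span $V_I$ of a long orbit $I$ in one step. It remains to show that this step has type II.

**Step 4: elements of small support.** Let $\pi:K\to\mathrm{Alt}(I)$ be the action on $I$. We use the following fact, obtained by taking commutators: if finitely many normal subgroups each map onto a perfect quotient, then so does their intersection.

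Let $O\ne I$ be an orbit. We claim that the kernel of $K$ on the span $V_O$ maps onto $\mathrm{Alt}(I)$. Otherwise $\pi$ factors through the group induced on $V_O$. The normal subgroup of that group fixing every site has composition factors of order at most $b$, so $\pi$ factors through the permutation group on $O$. If $O$ is short, this group is too small. If $O$ is long, the two kernels coincide. This proves the claim, so the normal subgroup $K^I$ of elements trivial on all sites outside $I$ maps onto $\mathrm{Alt}(I)$.

For $j\in I$, the stabilizer of $j$ in $K^I$ maps onto the simple group $\mathrm{Alt}(I\setminus\{j\})$, whose order exceeds $b$. So does its kernel on site $j$. Given a 5-set $\Delta\subset I$, intersect these kernels for $j\notin\Delta$ inside the preimage of $\mathrm{Alt}(\Delta)$. It follows that every even permutation of $\Delta$ is induced by an element acting trivially on all sites outside $\Delta$.

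**Step 5: the subgroup $E(I)$.** Take two such elements whose 5-sets meet in exactly one site, which both of them move. As in Bochert's classical argument, their commutator has order three, cycles three sites $u\to v\to w\to u$, and is trivial on all other sites.

For each $i\ne u,v,w$, conjugate it by an element that sends $w$ to $i$ and is supported on a 5-set avoiding $u,v$. We obtain elements of order three cycling $u,v,i$, for all $i\ne u,v$, with the same map from site $u$ to site $v$. Use them to identify all sites of $I$. They then become plain coordinate 3-cycles, so $K^I$ contains $\mathrm{Alt}(I)$ acting by coordinate permutations.

The group induced by $K$ on $V_I$ is thus $Q=Q_0\rtimes\mathrm{Alt}(I)$, where $Q_0$ consists of tuples $x=(x_i)$ of local maps. Put
$$H=\{x_2:\ x\in Q_0,\ x_1=1\}.$$
If $x_1=1$, all entries of $x$ lie in $H$, by 2-transitivity. With $\sigma=(1\,2)(3\,4)$, the element $y=x^{-1}\sigma x\sigma^{-1}$ lies in $K^I$, has $y_1=x_2$, and is trivial outside $\{1,2,3,4\}$. With $\tau=(1\,5\,6)$, the element $y^{-1}\tau y\tau^{-1}$ has entries $x_2^{-1},x_2$ in positions $1,5$ and is trivial elsewhere. Hence $E(I)\le K^I$.

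Imposing $x_1=1$ and then $\prod x_i\in[H,H]$ shows that $[Q:E(I)]\le b^2$. The preimage of $E(I)$ in $K$ is $E(I)\times J$, where $J$ is the kernel on $V_I$. Finally, $V_I$ has degree one: for $h\in E(\Delta')$, the space $(h-1)V_I$ lies in the span of the sites in $\Delta'$. ∎

## 3. Mathematical setup for SFFT

### 3.1. Twisted actions and orbit bases

**Definition 3.1.** Let $K$ be a finite group and $X$ a finite $K$-module. A *twisted action* on $\mathbb C^X$ is a unitary representation of the form
$$(gf)(x)=c_g\,\theta_g(x)\,f(g^{-1}x+t_g),\qquad |c_g|=1,\quad\theta_g\in\widehat X,\quad t_g\in X.$$
We write $m_K$ for the dimension of its space of invariants.

After an origin is chosen, the action on an admissible grid has this form, with $X=\Lambda/L$ and $c_g=\theta_g=1$.

A *frame* is a decomposition into orthogonal lines. If $K$ permutes the lines, each orbit of lines spans a space containing at most one line of invariant vectors. Unit vectors on these lines form the *orbit basis* of the invariants, which is unique up to order and phases.

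For two $K$-stable frames, let $\mathcal C_K(\mathcal F,\mathcal F')$ be the number of operations needed to change from the first orbit basis to the second, maximized over the phases. These costs satisfy the triangle inequality.

Let $K'\le K$. In the orbit bases of one frame, the inclusion of the $K$-invariants into the $K'$-invariants has at most one nonzero entry per row, of modulus at most one. The inclusion and its adjoint, the orthogonal projection, each cost at most $m_{K'}$. Therefore
$$\mathcal C_K(\mathcal F,\mathcal F')\le\mathcal C_{K'}(\mathcal F,\mathcal F')+2m_{K'}.\tag{3.1}$$
For a permutation representation we also have
$$m_{K'}\le[K:K']\,m_K.\tag{3.2}$$

### 3.2. Cooley–Tukey blocks

For $Y\le X$, define a frame $\mathcal F_Y$. Each of its lines consists of the functions supported on one coset of $Y$ that satisfy $f(x+y)=\eta(y)f(x)$ for all $y\in Y$, for one $\eta\in\widehat Y$. Thus $\mathcal F_0$ is the frame of points and $\mathcal F_X$ is the frame of characters. If $Y$ is $K$-stable, so is $\mathcal F_Y$. We abbreviate $\mathcal C_K(X)=\mathcal C_K(\mathcal F_0,\mathcal F_X)$.

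The DFT of any finite abelian group costs $O(|X|\log|X|)$, by Bluestein's algorithm [5] on the cyclic factors. Its multipliers have polynomial size and take logarithmically many bounded gates each. Taking $K'=1$ in (3.1) gives
$$\mathcal C_K(X)=O(|X|\log|X|).\tag{3.3}$$

The next lemma is the orbit–stabilizer reduction of [6, 11], in a form that also applies to intermediate stages.

**Lemma 3.2.** *Let $Y\le Y'$ be $K$-stable. Then $K$ acts affinely on each factor of the label set $X/Y'\times\widehat Y$. The stabilizer $K_\lambda$ of a label has a twisted action on $\mathbb C^{Y'/Y}$, and*
$$\mathcal C_K(\mathcal F_Y,\mathcal F_{Y'})\le\sum_\lambda\mathcal C_{K_\lambda}(Y'/Y),$$
*where $\lambda$ runs over orbit representatives. The dimensions of the invariants of these twisted actions sum to $m_K$.*

*Proof.* The *block* of $\lambda=(x+Y',\eta)$ consists of the functions supported on $x+Y'$ that transform by $\eta$ under $Y$. Both frames refine the decomposition into blocks, and $K$ permutes the labels affinely.

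Extend $\eta$ to a character $\eta'$ of $Y'$ and write $f(x+y)=\eta'(y)\phi(y+Y)$. Up to scale, this identifies the block with $\mathbb C^{Y'/Y}$ and the two frames with its points and characters. An element $g\in K_\lambda$ acts on $\phi$ in twisted form. Its translation is $g^{-1}x+t_g-x$, and its character is $\theta_g(y)\eta'(g^{-1}y)\overline{\eta'(y)}$.

Finally, restrict to the block and multiply by $[K:K_\lambda]^{1/2}$. This identifies the $K$-invariants in an orbit of blocks unitarily with the $K_\lambda$-invariants in one block, and respects both orbit bases. ∎

## 4. Symmetry-reduction derivations

### 4.1. Small groups and trivial linear actions

**Lemma 4.1.** *Consider a twisted action of $K$ on $\mathbb C^Z$.*

1. *If its image modulo scalars has order $b$, then $\mathcal C_K(Z)=O(b^2m_K\log|Z|)$.*
2. *If $K$ acts trivially on the module $Z$, then $\mathcal C_K(Z)=O(m_K\log|Z|)$.*

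*Proof.* We may assume $m_K>0$. A vector in the orbit basis of the point frame has support of size at most $b$. By the uncertainty inequality (see [8]; it follows from Cauchy–Schwarz and Parseval), its Fourier support has size at least $|Z|/b$. Each orbit of character lines has size at most $b$. Hence $m_K\ge|Z|/b^2$, and (3.3) gives part 1.

For part 2, apply Lemma 3.2 along a composition series of $Z$ to reduce to $|Z|$ prime. If all $t_g$ and $\theta_g$ are trivial, use part 1 with $b=1$. Otherwise $K$ is transitive on the points or on the characters, so $m_K\le1$. ∎

### 4.2. Products of permuted operators

Suppose that a group permutes $k$ directions. Transforming along them in a fixed order destroys that symmetry. A form of Newton's identities avoids choosing an order.

**Proposition 4.2.** *Let $K$ act unitarily on a space and preserve a frame. Let $T_1,\dots,T_k$ be commuting operators with $gT_ig^{-1}=T_{g(i)}$, for a transitive action on the indices, and let $K_1$ be the stabilizer of 1. Suppose that $T_1$ costs $\tau$ operations on the $K_1$-invariants, in the orbit basis. Then $T_1\cdots T_k$ costs*
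$$k\tau+O(k\,m_{K_1}+k\,m_K\log k)$$
*operations on the $K$-invariants, in the orbit basis.*

*Proof.* Let $e_r$ be the elementary symmetric polynomials. For a $K$-invariant vector $f$, put
$$u_r=k^{-r}e_r(T_1,\dots,T_k)f,\qquad v_r=k^{-r}e_r(T_2,\dots,T_k)f.$$
Then $u_r$ is $K$-invariant, $v_r$ is $K_1$-invariant, and $v_0=f$. The projection $\Pi$ onto the $K$-invariants is the average over $K$, and $\sum_iT_i\,e_{r-1}(T_j:j\ne i)=r\,e_r(T_1,\dots,T_k)$. Hence
$$u_r=\frac1r\,\Pi(T_1v_{r-1}),\qquad v_r=u_r-\frac1k\,T_1v_{r-1}.$$
Each of the $k$ rounds costs $\tau+O(m_{K_1})$. The result is $k^ku_k$, and the last scaling takes $O(k\log k)$ gates per coordinate. ∎

### 4.3. Layers of degree one

**Proposition 4.3.** *Let $\kappa=|I|\ge10$ and let $E(I)\times J$ have a twisted action on $\mathbb C^Z$. Suppose that $Z$ has degree one and that $J$ acts trivially on the module $Z$. Put $I'=\{5,\dots,\kappa\}$ and $K=E(I')\times J$. Then*
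$$\mathcal C_K(Z)\le(\kappa|H|)^{O(1)}\,m_K\log|Z|.$$

*Proof.* Write $E'=E(I')$ and $k=|I'|$. Follow the chain $0\le Z_1\le Z_2\le Z$ of Lemma 2.4. Lemmas 3.2 and 4.1(2) handle the first and last steps. It remains to treat one block of the middle step.

**Step 1: removing $J$.** The group $E'$ acts on the labels by translations. Being perfect, it fixes them all.

An element $j\in J$ has trivial linear part and commutes with $E(I)$. Conjugation by $g\in E(I)$ replaces $(\theta_j,t_j)$ by $(g\theta_j,gt_j)$, so both are $E(I)$-invariant. By Lemma 2.4(2), $\theta_j$ is trivial on $Z_2$. If $j$ fixes the label, then $t_j\in Z_2$, and hence $t_j\in Z_1$. So $j$ acts on the block by a scalar.

The block therefore either has no invariants or has exactly those of $E'$. We are left with a twisted action of $E'$ on $\bigotimes_{i\in I'}\mathbb C^{W_i}$.

**Step 2: tensor form of the action.** Characters and translations of $\bigoplus W_i$ split over the summands. So each $g\in E'$ is a tensor product of unitary maps $\mathbb C^{W_i}\to\mathbb C^{W_{g(i)}}$ of twisted form, unique up to scalars.

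The group $E(I'\setminus\{i\})$ is perfect and acts trivially on $W_i$. The character and translation of its $i$th map give a homomorphism to an abelian group, so that map is scalar. Hence, up to scalars, the $i$th map of any $g=(h_j)\sigma$ depends only on $\sigma(i)$ and $h_i$.

Use $\mathrm{Alt}(I')$ to identify all factors with one space $\mathcal K$. Then $(h_i)\sigma$ acts as a scalar multiple of $\bigl(\bigotimes\rho(h_i)\bigr)\sigma$, where $\rho$ is a projective representation of $H$ by twisted operators.

Let $\widetilde H$ be the finite group of all determinant-one multiples of the $\rho(h)$. The group $\widetilde E=\widetilde H\wr\mathrm{Sym}(I')$ acts on $\mathcal K^{\otimes k}$ and preserves both frames. The images of $E'$ and $[\widetilde E,\widetilde E]$ are perfect and agree modulo scalars. Commutators are unaffected by scalars, so these images are equal.

**Step 3: symmetric and exterior powers.** The $E'$-invariants are thus the sum of the eigenspaces for the linear characters of $\widetilde E$, namely
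$$\bigoplus_\psi\bigl(\mathsf S^k\mathcal K_\psi\oplus\wedge^k\mathcal K_\psi\bigr).\tag{4.1}$$
Here $\psi$ runs over the linear characters of $\widetilde H$, and $\mathcal K_\psi$ is the $\psi$-eigenspace.

For either frame, $\mathcal K_\psi$ has an orbit basis, since it is the space of invariants for the action multiplied by $\psi^{-1}$. Symmetrized and antisymmetrized products of these vectors give an orthonormal basis of (4.1), each member supported on one $\widetilde E$-orbit of lines. Such an orbit splits into at most $2|H|$ orbits of $E'$. The change between this basis and the $E'$-orbit basis is therefore unitary and block diagonal, with blocks of size at most $2|H|$. It costs $O(|H|)$ per coordinate.

**Step 4: evaluating the powers.** Let $a=\dim\mathcal K_\psi$, and let $T$ be the $a\times a$ matrix changing between its two orbit bases. By Lemma 4.1(1), $T$ costs $O(|H|^2a\log|Z|)$. On the summands of (4.1) we must apply $\mathsf S^kT$ and $\wedge^kT$.

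Use Proposition 4.2 for $\mathrm{Sym}(k)$ acting on $(\mathbb C^a)^{\otimes k}$, with or without the sign character, where $T_i$ is $T$ in factor $i$. The invariants of the point stabilizer are $\mathbb C^a\otimes\mathsf S^{k-1}\mathbb C^a$ or $\mathbb C^a\otimes\wedge^{k-1}\mathbb C^a$, and $T_1=T\otimes\mathrm{Id}$ on them. Their dimensions equal those of $\mathsf S^k\mathbb C^a$ and $\wedge^k\mathbb C^a$ multiplied by
$$\frac{ak}{a+k-1}\le k\qquad\text{and}\qquad\frac{ak}{a-k+1}\le k^2,$$
respectively; the exterior summand is present only when $a\ge k$. The cost per coordinate is therefore $O(k^3|H|^2\log|Z|)$. Summing over the summands and the blocks completes the proof. ∎

## 5. Computational complexity analysis

We now prove Theorem 1.1. Put $V=\mathbb QL$ and $X=\Lambda/L$. The matrix $D^{-1/2}\Phi$ is the change of orbit basis from $\mathcal F_0$ to $\mathcal F_X$, and rescaling costs $O(m\log D)$. Reversing a circuit and conjugating its constants gives the inverse of a unitary matrix, at a constant factor in cost plus $O(m)$. It thus suffices to bound $\mathcal C_G(X)$.

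In cases 1 and 2 we have $N\ge R$. Since $X$ has the quotient $\Lambda/N\Lambda$, Lemma 2.2 gives $m\le2D/|G|$. The inequality $m\ge D/|G|$ always holds.

### 5.1. Case I: fine factorable grids

Assume $N\ge Rp$. Choose divisors $1=a_0\mid a_1\mid\dots\mid a_r=N$ with prime ratios, and put $Y_j=a_j^{-1}L/L$.

The labels for the step $Y_{j-1}\le Y_j$ form the set $X/Y_j\times\widehat{Y_{j-1}}$. The first factor has the quotient $\Lambda/(N/a_j)\Lambda$. The second is $L^*/a_{j-1}L^*$, where $L^*$ is the dual lattice. By Lemma 2.2(1), an element $g$ fixes at most a fraction
$$\Bigl(\frac{2a_j}{N}\cdot\frac2{a_{j-1}}\Bigr)^{\operatorname{rk}(g)}\le(4/R)^{\operatorname{rk}(g)}$$
of the labels. By Lemma 2.2(2), Lemma 3.2 and (3.3), the step costs
$$O\Bigl(\frac D{|G|}\log|Y_j/Y_{j-1}|\Bigr).$$
If $Y_r\ne X$, one more step is needed. Its labels are $L^*/NL^*$, and the same estimate holds. The logarithms sum to $\log D$, which proves part 1.

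### 5.2. Case II: grids with a large prime factor

Fix a prime $p\ge R$. By (M), $p$ divides the order of no finite subgroup $P\le\mathrm{GL}(V)$ with $\dim V\le n$. By the Brauer–Nesbitt and Maschke theorems, the reduction $\overline V$ modulo $p$ of a $P$-stable lattice is independent of the lattice, up to isomorphism. In particular, reduction respects direct decompositions permuted by $P$, and $\overline V$ is self-dual.

For the linear permutation action on $\mathbb C^{\overline V}$, define
$$\gamma(P,V)=\max_{K\le P}\frac{\mathcal C_K(\overline V)}{m_K\log p}.$$

**Proposition 5.1.** *If $p\ge R$, then $\gamma(P,V)\le n^{O(1)}$ for every finite $P\le\mathrm{GL}(V)$.*

*Proof.* We establish four rules.

**Rule 1.** If $P'\le P$, then $\gamma(P,V)\le[P:P']\,(\gamma(P',V)+2)$. This follows from (3.1) and (3.2), applied to $K\cap P'\le K$.

**Rule 2.** For a direct sum of modules, $\gamma(P,V_1\oplus V_2)\le\gamma(P,V_1)+\gamma(P,V_2)$. Use Lemma 3.2 on $0\le\overline V_1\le\overline V$. Since the sum is direct, the blocks carry the untwisted linear actions of subgroups on $\overline V_1$ and $\overline V_2$.

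**Rule 3.** If both kernels in Rule 2 have order at most $b$, then $\gamma(P,V_1\oplus V_2)=O(nb)$. The label sets are $\overline V_2$ and the dual of $\overline V_1$. By Lemma 2.2, $K$ has at most $2b|\Omega|/|K|$ orbits on each such set $\Omega$. By (3.3), the two steps cost $O(b|\overline V|\log|\overline V|/|K|)$, while $m_K\ge|\overline V|/|K|$.

**Rule 4.** Suppose that $P$ permutes the summands of $V=V_1\oplus\dots\oplus V_k$ transitively, with stabilizer $P_1$. Then
$$\gamma(P,V)=O\bigl(k^2(\gamma(P_1,V_1)+1)\bigr).$$

To see this, choose a nondegenerate $P_1$-invariant bilinear form on $\overline V_1$ and transport it to the other summands. It identifies characters with points equivariantly. The unitary DFTs along the summands become commuting operators $T_1,\dots,T_k$ on $\mathbb C^{\overline V}$, permuted by $P$, and their product is the whole transform.

Let $K\le P$, with index stabilizers $K_i$. On the $K_i$-invariants, $T_i$ is a direct sum of transforms on $\overline V_i$, one for each $K_i$-orbit on the other coordinates. It therefore costs at most $\gamma(P_1,V_1)\,m_{K_i}\log p$, and $m_{K_i}\le km_K$. Applying Proposition 4.2 to each $K$-orbit of indices proves the rule.

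If $P$ permutes a basis, Rules 2 and 4 and the one-dimensional FFT give $\gamma(P,V)=O(n^2)$. If $P$ is primitive, Theorem 2.5 and Rules 1 and 3 now give $\gamma(P,V)=n^{O(1)}$. An irreducible module is induced from a primitive one, so one application of Rule 4 handles it. Rule 2 handles a sum of at most $n$ irreducible modules. ∎

We return to part 2. If $N\ge R^2$ and $p<R$, part 1 applies. So assume $p\ge R$, and put $Y=p^{-1}L/L$.

The step from $\mathcal F_Y$ to $\mathcal F_X$ has labels $L^*/pL^*$ and costs $O(m\log D)$, as in Case I.

In the step from $\mathcal F_0$ to $\mathcal F_Y$, each block is a coset of $Y$ on which its stabilizer acts affinely. The stabilizer has order prime to $p$, so averaging gives a fixed point. With this point as origin, the action is the linear one on $L/pL$. Proposition 5.1 and Lemma 3.2 bound the step by $n^{O(1)}m\log p$. This proves part 2.

### 5.3. Case III: arbitrary admissible grids

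Take $U_j$ and $K_j$ from Theorem 2.6, and let $Y_j$ be the image of $\Lambda\cap U_j$ in $X$. The modules $Y_{j-1}$, $Y_j/Y_{j-1}$ and $X/Y_j$ are quotients of $K_j$-stable lattices in $U_{j-1}$, $U_j/U_{j-1}$ and $V/U_j$, respectively. They inherit the triviality and degree-one properties of that theorem.

For type I, put $K_j'=K_j$. By Lemmas 3.2 and 4.1(2), the step from $\mathcal F_{Y_{j-1}}$ to $\mathcal F_{Y_j}$ costs $O(m_{K_j'}\log D)$ on the $K_j'$-invariants.

For type II, put $K_j'=E(I')\times J$, which has index at most $(\kappa|H|)^4$ in $K_j$. The perfect group $E(I)$ acts on the labels by translations and so fixes them all. Each block therefore carries a twisted action of $E(I)\times J_\lambda$, and its stabilizer in $K_j'$ is $E(I')\times J_\lambda$. By Proposition 4.3 and Lemma 3.2, the step costs $(\kappa|H|)^{O(1)}m_{K_j'}\log D$.

The representation on the whole grid is a permutation representation. Hence (3.2) gives $m_{K_j'}\le n^{O(\sqrt n)}m$ for both types. The algorithm is as follows.

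1. Include the input into the $K_1'$-invariants, in the frame $\mathcal F_0$.
2. For $j=1,\dots,r$:
   - change from $\mathcal F_{Y_{j-1}}$ to $\mathcal F_{Y_j}$ on the $K_j'$-invariants;
   - if $j<r$, include into the $(K_j'\cap K_{j+1}')$-invariants and project onto the $K_{j+1}'$-invariants, in the frame $\mathcal F_{Y_j}$.
3. Project onto the $G$-invariants, in the frame $\mathcal F_X$.

Both $K_j'$ and $K_{j+1}'$ preserve $\mathcal F_{Y_j}$. The vector being represented is always the $G$-invariant input, so the projections do not alter it. Each intersection has index $n^{O(\sqrt n)}$ in $G$, so each inclusion and projection costs $n^{O(\sqrt n)}m$. Since $r\le n$, the total is $n^{O(\sqrt n)}m\log D$. This completes the proof of Theorem 1.1. ∎

## 6. Symmetry reduction for coordinate permutations

For the groups considered in [10], Proposition 4.2 alone gives a bound on every cubic grid, without the classification.

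**Proposition 6.1.** *Let $G\le\mathrm{Sym}(n)$ permute the coordinates of $(\mathbb Z/N\mathbb Z)^n$, where $N\ge2$. Then $\Phi$ costs $O(n\,m\log D)$ operations.*

*Proof.* Let $T_i$ be the unitary DFT in coordinate $i$, and consider a $G$-orbit of $k$ coordinates. On the invariants of the stabilizer of $i$, the operator $T_i$ is a direct sum of DFTs of length $N$. By (3.2) it costs $O(km\log N)$. Proposition 4.2 applies the product over the orbit in $O(k^2m\log N)$ operations. The sum over all orbits, with the final scaling, is $O(n^2m\log N)$. ∎

For example, take $N=2$ and let $\mathrm{Sym}(v)$ act on the pairs of $v$ vertices. Invariant data are then functions of unlabelled graphs. Their Walsh–Hadamard transform costs $O(v^4)$ operations per isomorphism class.

**Remark 6.2.** For $G=\mathrm{Sym}(n)$ we have $m|G|/D=\prod_{j<n}(1+j/N)$. This ratio stays bounded only if $N=\Omega(n^2)$. A resolution polynomial in $n$ is thus necessary for the conclusion $m\le2D/|G|$ of Theorem 1.1, although the exponent in $R$ has not been optimized.

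## 7. Conclusion and outlook

For every crystallographic group, the SFFT has circuits of size quasi-linear in the number of orbits once the resolution exceeds a fixed polynomial in $n$. When $N\ge Rp$, the size meets the bounded-coefficient lower bound up to an absolute constant. On all remaining admissible grids, it is within a factor $n^{O(\sqrt n)}$ of that bound.

Two gaps remain. We do not know whether the overhead on coarse grids can be made polynomial for all groups, or whether the overhead on large prime grids can be made constant. The results also concern exact arithmetic after precomputation. The cost of constructing the circuits, the floating-point behaviour of the recurrence in Proposition 4.2, and constants suitable for low dimensions are not addressed here.
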